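\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Learning in Large Anonymous Games under Churn and Asynchrony:\\
Payoffs Alone Cannot Always Restore Equilibrium,\\ but One Sample per Round Can}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a large system, agents come and go, revise their actions at different moments, and share no clock. We ask whether they can return to approximate Nash equilibrium after a disturbance in every Lipschitz anonymous game, when their utilities may differ. The answer depends on what they observe. Suppose that agents see only their own noisy payoffs, and that there is some churn and some asynchrony. Then for every learning rule, whatever its memory, there is a three-action game in which a disturbance of bounded length leaves a large population with constant regret for a time exponential in its size. Suppose instead that in each round every agent also privately sees the action of one random agent. Then, given the revision rate, the number of actions, a Lipschitz bound and an accuracy $\epsilon$, one rule brings expected time-averaged regret below $\epsilon$ in all such games, from any state, in a time independent of the population size. This rule requires a sufficiently large population and tolerates a small constant rate of churn and a small constant fraction of Byzantine agents. Its constants are too large for practical use.
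\end{abstract}

\section{Introduction}\label{sec:intro}

A learning algorithm deployed in a distributed system does not get a clean start. Users join and leave, they reconsider their choices at different moments, and now and then an outage or a surge in demand disturbs everyone's experience at once. A designer would like a rule that brings the system back to equilibrium from whatever state it is in, within a time that does not grow with the number of users. In the language of distributed computing, the rule should be \emph{self-stabilizing}~\cite{dijkstra}.

Kash, Friedman, and Halpern~\cite{kfh} showed that scalable learning is possible in a restricted class of \emph{large anonymous games}, where payoffs depend on the fraction of agents taking each action. Their stage learners observe only their own payoffs and revise at common stage boundaries. They approach equilibrium provided that approximate best-reply dynamics converge. The authors argued that this guarantee survives churn, and expected it to survive a few Byzantine agents. In simulations they also found that statistical information about the behavior of others makes learning much faster.

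Their work raises two questions. Is the restriction on the game needed, or would a cleverer rule do without it? And is statistical information only a way of saving time? We show that, for self-stabilizing learning with churn and asynchrony, the two questions have a common answer. With payoffs alone, some restriction on the game is unavoidable. With a single private sample per round, no restriction beyond Lipschitz continuity is needed.

In our model each agent is replaced by a newcomer with probability $\lambda$ per round, and may revise his action with probability $q$ per round. Agents can count the rounds since their own arrival, but do not know the calendar time. Utilities may differ across agents, and nobody knows his own in advance. We measure distance from equilibrium by \emph{regret}: the average amount by which agents fall short of a best reply to the current round's play.

In Section~\ref{sec:impossible}, we prove that if $0<\lambda<1$ and $0<q<1$, then every payoff-based rule can be trapped. There is a three-action game with Lipschitz constant 2 in which, after a disturbance of bounded length, regret stays above $(1-q)(1-\lambda)/4000$ in every round. With $n$ agents, this lasts for $e^{\Omega(n)}$ rounds with high probability. The rule may use unlimited memory and computation, and no agent misbehaves. The same failure occurs in a random-matching game, for polynomially many rounds, if the disturbance lasts $O(\log n)$ rounds and there are $O(\sqrt{n\log n})$ Byzantine agents.

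The idea is to expose a learner to payoffs that oscillate, and to raise the frequency until he first begins to lose track of them. At that frequency he has noticeable regret, but still follows the oscillation fairly well. A suitable mixture of such learners produces an aggregate that moves around an ellipse, and we design the game so that this motion regenerates the payoffs that caused it.

In Section~\ref{sec:convergence}, we prove that the obstruction disappears if each agent sees the action of one randomly chosen agent per round. The samples are private, so they supply neither a clock nor common randomness. For any fixed number of actions and Lipschitz bound, our rule brings expected time-averaged regret below $\epsilon$ from every starting state, in a time independent of $n$. It needs $n$ to be large, and $\lambda$ and the Byzantine fraction to be small, but these thresholds are constants. The rule runs a slow adjustment process whose rest points are approximate equilibria. If that process moves, its motion serves as a clock, which the agents use to search for an equilibrium together. Finally, we show that payoffs alone do suffice under the same conditions when there are only two actions, so three is the exact threshold.

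\section{Related Work}\label{sec:related}

One line of work proves that classes of dynamics cannot converge in all games. Hart and Mas-Colell~\cite{hm03} did so for uncoupled dynamics whose state is the strategy profile. Hofbauer and Swinkels~\cite{hs} used a parametrized family of games to force cycling, and Milionis et al.~\cite{mpps} gave a topological obstruction. Memory can overcome such barriers~\cite{hm06}, so rules with internal state need a different argument. The closest results that we know are those of Toonsi and Shamma~\cite{ts23,ts25}; see also~\cite{ags}. They use feedback control to show that a given higher-order dynamic cannot make equilibrium locally stable in every game. Instability of an exact equilibrium leaves open that play is near equilibrium in most rounds. Our theorem excludes this too, for arbitrary stochastic rules in our model. Closing a feedback loop around a sinusoid is the idea of the describing-function method~\cite{mees}. That method neglects higher harmonics, whereas our mixture of agents cancels them exactly.

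A second line finds rules that work in general games. Regret testing~\cite{fy,gl} uses only payoffs, but relies on a random search that scales badly with the number of players. Kakade and Foster~\cite{kf} and Foster and Hart~\cite{fh} obtain approximate Nash play in most periods from calibrated forecasts. The procedure of~\cite{fh} is stationary and has finite recall, which makes it the closest predecessor of our positive result. It has all players compute one forecast from a perfectly observed history. Our agents have different noisy histories, of different lengths, and do not know their utilities.

For large populations, fast convergence is known under structural assumptions. These include convergent best replies~\cite{kfh,fs}, two actions~\cite{babichenko}, weak acyclicity with aggregate shocks~\cite{ay}, and monotone payoffs~\cite{ych}. Player turnover has been studied for welfare guarantees~\cite{lst} and for monotone network games~\cite{arp}. Shah and Marden~\cite{sm} show that a single deviant can upset completely uncoupled welfare-maximizing learning.

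Our positive result uses several standard tools: logit equilibrium~\cite{mp}, proximal regularization~\cite{rockafellar}, discounted logit learning and its Lyapunov function~\cite{cgm,gp}, and separation of time scales~\cite{borkar}. To our knowledge, the way in which agents obtain a clock from the aggregate is new.

\section{Theoretical Results}\label{sec:theory}

\subsection{Large Anonymous Games}

We use a finite version of the model of~\cite{kfh}. There are $n$ positions, each occupied by one agent, and a set $A=\{1,\dots,k\}$ of actions, with $k\ge2$. Let $\Delta$ be the simplex of distributions over $A$, with vertices $e_a$. Position $i$ has a utility function $u_i:A\times\Delta\to[0,1]$. The game is \emph{$L$-Lipschitz} if
\[
|u_i(a,x)-u_i(a,x')|\le L\|x-x'\|_1\qquad\text{for all }i,a,x,x'.
\]
We write $u_i(x)$ for the vector $(u_i(a,x))_{a\in A}$, and $|\cdot|$ for the Euclidean norm.

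A fixed fraction $\beta$ of the agents may be \emph{Byzantine}. They see everything, including the current actions of the others, and choose their actions freely in each round. The remaining agents are \emph{honest}. Round $t=1,2,\dots$ proceeds as follows, with all random choices made independently.
\begin{itemize}
\item Each honest agent is replaced with probability $\lambda$ by a newcomer, who has the same utility function and no experience.
\item Each honest agent is \emph{active} with probability $q$; a newcomer is always active. An active agent chooses an action, and an inactive agent repeats his last one.
\item Let $x_t\in\Delta$ be the empirical distribution of all $n$ actions. An honest agent $i$ who played $a_{i,t}$ receives a random payoff in $[0,1]$ with mean $u_i(a_{i,t},x_t)$.
\item In the \emph{sampling} model, each honest agent also sees the action of a uniformly random agent. In the \emph{payoff-based} model he does not.
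\end{itemize}
In a \emph{random-matching game}, each agent draws a uniformly random opponent (possibly himself). He is paid 1 with a probability $M_i(a,a')$ that depends on the two actions, and 0 otherwise. Every collection of affine utilities with values in $[0,1]$ arises in this way, with $M_i(a,a')=u_i(a,e_{a'})$.

A \emph{rule} consists of an arbitrary state space, an initial state for newcomers, a mixed action for each state, and a possibly randomized update of the state. The update may use whether the agent was active, his action, his payoff and, if available, his sample. All honest agents use the same rule, although they could use its randomness to select different algorithms on arrival. The rule may depend on the parameters of the model, but it is not given $t$, $i$ or $u_i$. A \emph{configuration} assigns a state and a previous action to each honest agent.

The \emph{regret} in round $t$ is
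\[
R_t=\avg_i\Big(\max_a u_i(a,x_t)-u_i(a_{i,t},x_t)\Big),
\]
where $\avg_i$ always ranges over honest agents. If $R_t\le\epsilon$, then all but a $\sqrt\epsilon$ fraction of them play $\sqrt\epsilon$-best replies to $x_t$. An agent's own effect on $x_t$ changes these utilities by at most $2L/n$.

\begin{definition}
A rule \emph{$\epsilon$-stabilizes} a class of games \emph{in time $T^*$} if, for every game in the class, every starting configuration and every strategy of the Byzantine agents,
\[
\E\Big[\frac1T\sum_{t=1}^T R_t\Big]\le\epsilon\qquad\text{for all }T\ge T^*.
\]
\end{definition}

Since the configuration is arbitrary, the guarantee applies afresh after any history. In particular it applies after a \emph{disturbance}, by which we mean a number of initial rounds in which payoffs follow a fixed schedule instead of the game.

\subsection{Periodic Payoffs}\label{sec:periodic}

Fix $q,\lambda\in(0,1)$ and a payoff-based rule for three actions. We first study a single position whose payoffs are imposed from outside. Put
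\[
\mu=(1-q)(1-\lambda),\qquad r=\tfrac1{64}.
\]
Let $N$ be the least even integer that is at least $700/(\mu\lambda^2)$, and let $\Phi$ be the set of the $N$ multiples of $2\pi/N$, taken modulo $2\pi$. Comparison with the integral gives $\avg_{\varphi\in\Phi}(\cos\varphi)_+\ge 1/\pi-\pi/N\ge0.3$.

There are two classes of agents, $j=1,2$. At \emph{phase} $\varphi$, an agent of class $j$ who plays $a$ receives a payoff in $\{0,1\}$ with mean $f_j(a,\varphi)$, where
\[
f_j(j,\varphi)=\tfrac12+r\cos\varphi,\qquad f_j(3,\varphi)=\tfrac12,\qquad f_j(3-j,\varphi)=0.
\]
Suppose that the phase advances by $\omega\in\Phi$ in each round, and has always done so. The current occupant of the position was present $s$ rounds ago with probability $(1-\lambda)^s$. Let $P_j^\omega(\cdot\mid\varphi)\in\Delta$ be the distribution of his action when the current phase is $\varphi$. His expected regret is
\begin{equation}\label{eq:loss}
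\ell_j^\omega(\varphi)=r\big[(\cos\varphi)_+-P_j^\omega(j\mid\varphi)\cos\varphi\big]+\tfrac12P_j^\omega(3-j\mid\varphi),
\end{equation}
and both terms are nonnegative. Let $\rho(\omega)$ be the average of $\ell_j^\omega(\varphi)$ over $j$ and $\varphi$. The next lemma shows that, unless the rule already fails on constant payoffs, there is a frequency at which it fails only mildly.

\begin{lemma}\label{lem:frequency}
Either $\rho(0)\ge\mu r/25$, or there is a nonzero $\omega\in\Phi$ with $\mu r/25\le\rho(\omega)\le r/20$.
\end{lemma}

\begin{proof}
At frequency $\pi$, consecutive rounds have phases $\varphi$ and $\varphi+\pi$. With probability $\mu$ the agent is neither replaced nor active in the second round. He then plays the same action twice, and any action has total regret at least $r|\cos\varphi|$ over the two rounds. Averaging over $\varphi$ gives $\rho(\pi)\ge0.3\mu r$.

Now compare frequencies $\omega$ and $\omega+2\pi/N$ at the same current phase. The mean payoffs $s$ rounds ago differ by at most $2\pi rs/N$. Couple the two histories, using the same arrival time. They differ with probability at most
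\[
\sum_{s\ge1}(1-\lambda)^s\,\frac{2\pi rs}{N}\le\frac{2\pi r}{N\lambda^2}\le\frac{\mu r}{100}.
\]
So $\rho$ changes by at most $\mu r/100$ in each step. If $\rho(0)<\mu r/25$, take the first multiple $\omega$ of $2\pi/N$ with $\rho(\omega)\ge\mu r/25$. Then $\rho(\omega)\le\mu r/20$.
\end{proof}

Let $\omega=0$ in the first case of the lemma, and let $\omega$ be the frequency that it provides in the second. We drop $\omega$ from the notation and assemble a population. A \emph{type} is a pair $(j,\psi)$ with $\psi\in\Phi$. In round $t$ it is scheduled to be at phase $\vartheta_t+\psi$, where $\vartheta_t=\omega t$. Given real offsets $\gamma_1,\gamma_2$, this type has population share
\[
w(j,\psi)=\frac{1+\frac12\cos(\psi-\gamma_j)}{2N}.
\]
The shares sum to 1, and each is at least $1/(4N)$. Thus, for every $\vartheta\in\Phi$, the expected regret of the population is
\begin{equation}\label{eq:popregret}
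\sum_{j,\psi}w(j,\psi)\,\ell_j(\vartheta+\psi)\ge\frac{\rho(\omega)}2\ge\frac{\mu}{3200}.
\end{equation}
Its expected action distribution is
\[
X(\vartheta)=\sum_{j,\psi}w(j,\psi)\,P_j(\cdot\mid\vartheta+\psi).
\]
An individual's response may depend on the phase in a complicated way, but these shares remove everything except its mean and first harmonic. As a result, the phase can be read off from the aggregate.

\begin{lemma}\label{lem:ellipse}
In the second case of Lemma~\ref{lem:frequency}, the offsets can be chosen so that:
\begin{enumerate}
\item[(i)] every coordinate of every $X(\vartheta)$ is at least $1/25$;
\item[(ii)] the points $X(\vartheta)$, $\vartheta\in\Phi$, are at pairwise $L_1$ distance at least $4/(21N)$;
\item[(iii)] there are affine functions $u_{j,\psi}(a,\cdot):\Delta\to[0,1]$ with $u_{j,\psi}(a,X(\vartheta))=f_j(a,\vartheta+\psi)$ for all $\vartheta\in\Phi$.
\end{enumerate}
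\end{lemma}

\begin{proof}
Define $F_j(a)=\avg_\varphi e^{-\ii\varphi}P_j(a\mid\varphi)$. Substituting $\varphi=\vartheta+\psi$ gives
\begin{equation}\label{eq:harmonic}
X(\vartheta)=X^0+\tfrac14\sum_{j=1,2}\mathrm{Re}\big(e^{\ii(\vartheta+\gamma_j)}F_j\big),
\end{equation}
where $X^0=\frac12\sum_j\avg_\varphi P_j(\cdot\mid\varphi)\in\Delta$. Each class has average regret at most $r/10$, so~\eqref{eq:loss} implies
\[
\mathrm{Re}\,F_j(j)\ge0.3-0.1=\tfrac15,\qquad |F_j(3-j)|\le\avg_\varphi P_j(3-j\mid\varphi)\le\tfrac r5.
\]
Since $\sum_aF_j(a)=0$, we also have $|F_j(3)|\ge(1-r)/5$. Every coordinate satisfies $X_a(\vartheta)\ge\frac14\avg_\varphi P_j(a\mid\varphi)\ge\frac14|F_j(a)|$ for both $j$, which proves (i).

Choose the offsets so that $e^{\ii\gamma_1}F_1(1)=|F_1(1)|$ and $e^{\ii\gamma_2}F_2(2)=-\ii|F_2(2)|$. By~\eqref{eq:harmonic}, the first two coordinates of $X(\vartheta)-X^0$ are $B(\cos\vartheta,\sin\vartheta)^\top$. Here $B$ is a diagonal matrix with entries at least $1/20$, plus a matrix whose two rows have norm at most $r/20$. Its least singular value is therefore at least $(1-\sqrt2r)/20>1/21$. Distinct points $(\cos\vartheta,\sin\vartheta)$ are at least $2\sin(\pi/N)\ge4/N$ apart, which proves (ii).

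For $x\in\Delta$, let $(\mathsf c(x),\mathsf s(x))^\top=B^{-1}(x_1-X^0_1,\,x_2-X^0_2)^\top$. This vector has norm at most $21\sqrt2<30$, and equals $(\cos\vartheta,\sin\vartheta)^\top$ at $X(\vartheta)$. For (iii), set
\[
u_{j,\psi}(j,x)=\tfrac12+r\big(\mathsf c(x)\cos\psi-\mathsf s(x)\sin\psi\big),\qquad u_{j,\psi}(3,x)=\tfrac12,\qquad u_{j,\psi}(3-j,x)=0.
\]
The values lie in $[0,1]$ because $30r<\frac12$.
\end{proof}

\subsection{Impossibility Theorem}\label{sec:impossible}

In the game of Lemma~\ref{lem:ellipse}, the oscillation produces its own payoffs. It remains to protect it from the fluctuations of a finite population. This can be done by a slight change to the utilities, or by a few Byzantine agents.

\begin{theorem}\label{thm:impossible}
For all $q,\lambda\in(0,1)$ there are $c_0>0$, $T_0$ and $n_0$ such that the following hold for every $n\ge n_0$ and every payoff-based rule, which may depend on $n$, $q$ and $\lambda$.
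\begin{enumerate}
\item[(a)] There are a $2$-Lipschitz game with three actions and no Byzantine agents, and a disturbance of $T_0$ rounds, with the following property. From every starting configuration and for every $T\ge1$, with probability at least $1-7Te^{-c_0n}$,
\[
R_t\ge\frac{(1-q)(1-\lambda)}{4000}\quad\text{in each of the $T$ rounds after the disturbance.}
\]
\item[(b)] For every $m\le n/2$, there are a random-matching game with three actions, a disturbance of $\lceil(\ln n)/\lambda\rceil$ rounds, and a strategy for $m$ Byzantine agents such that the same conclusion holds with probability at least $1-7Te^{-c_0m^2/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=1/(25N)$ and $c_0=d^2/18$. Note that $d\le\mu/16000=\mu/3200-\mu/4000$. If $\omega=0$, take any offsets.

(a) Assign types to positions so that the number of each type is within 1 of $n\,w(j,\psi)$. Consider first the \emph{scheduled process}, in which type $(j,\psi)$ receives mean payoffs $f_j(\cdot,\vartheta_t+\psi)$ in every round $t$. In this process different positions are independent. The action of a position in round $t$ has a distribution within total variation distance $(1-\lambda)^t$ of $P_j(\cdot\mid\vartheta_t+\psi)$, because the starting state is irrelevant once a replacement has occurred.

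Choose $T_0$ with $(1-\lambda)^{T_0}\le d/8$, and take $n\ge8N/d$. For $t>T_0$ we then have $\|\E x_t-X(\vartheta_t)\|_1\le d/2$. By~\eqref{eq:popregret}, the expected regret with respect to the scheduled payoffs is at least $\mu/3200-d/2$. Apply Hoeffding's inequality to the three coordinates of $x_t$ and to the regret. With probability at least $1-7e^{-c_0n}$,
\begin{equation}\label{eq:good}
\|x_t-X(\vartheta_t)\|_1\le d\quad\text{and the regret is at least }\mu/4000.
\end{equation}

If $\omega=0$, the scheduled payoffs are constant. They define a game whose utilities do not depend on $x$, and we are done. Otherwise let $u$ be the utility of a type from Lemma~\ref{lem:ellipse}, and flatten it near the orbit:
\[
\tilde u(a,x)=u(a,x)+\sum_{\vartheta\in\Phi}h_\vartheta(x)\big(u(a,X(\vartheta))-u(a,x)\big),
\]
where $h_\vartheta(x)=\min\{1,(2-\|x-X(\vartheta)\|_1/d)_+\}$. The supports of the $h_\vartheta$ are disjoint by Lemma~\ref{lem:ellipse}(ii), so $\tilde u$ takes values in $[0,1]$. An affine function from $\Delta$ to $[0,1]$ is $\frac12$-Lipschitz in $L_1$. Hence $\tilde u$ has Lipschitz constant at most $\frac12+\frac1d\cdot2d\cdot\frac12<2$.

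Use the schedule as the disturbance, and afterwards play the game $\tilde u$ with payoffs in $\{0,1\}$. Whenever $\|x_t-X(\vartheta_t)\|_1\le d$, this game gives exactly the scheduled payoffs. So the true and scheduled processes can be coupled to agree until~\eqref{eq:good} first fails. A union bound over $T$ rounds completes the proof.

(b) The bound is vacuous if $m\le\sqrt n$, so assume $m>\sqrt n$. If $\omega=0$, the constant game and the regret estimate above suffice. Otherwise use the affine utilities $u$, and distribute the types among the $n-m$ honest agents as before. Choose $\tilde X_t\in\Delta\cap\frac1n\mathbb Z^3$ within $1/n$ of $X(\vartheta_t)$ in each coordinate, and now schedule the payoffs $u(\cdot,\tilde X_t)$. These differ from the previous schedule by at most $2/n$. By the coupling used in Lemma~\ref{lem:frequency}, the distribution of each action changes by at most $2/(\lambda n)$.

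After $\lceil(\ln n)/\lambda\rceil$ rounds we have $(1-\lambda)^t\le1/n$. So the expected number of honest agents playing $a$ is $(n-m)X_a(\vartheta_t)+O(1)$, with a constant depending only on $q$ and $\lambda$. By Lemma~\ref{lem:ellipse}(i), for large $n$ this is at most $n\tilde X_{t,a}-m/50$. By Hoeffding's inequality, except with probability $3e^{-m^2/(1250n)}$, no action is played by more than $n\tilde X_{t,a}$ honest agents. In that case the Byzantine agents can make $x_t=\tilde X_t$ exactly, so that the game gives the scheduled payoffs. The expected regret is at least $\mu/3200-O(1/n)$, so for large $n$ the regret is below $\mu/4000$ with probability at most $e^{-(n-m)d^2/2}$. Coupling and a union bound finish the proof as in (a).
\end{proof}

The configuration left by the disturbance is a legitimate starting configuration. Part (a) therefore shows that, for $\epsilon<\mu/8000$, no payoff-based rule $\epsilon$-stabilizes the $2$-Lipschitz three-action games in time less than $e^{c_0n}/14$.

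\subsection{Anchored Equilibria}\label{sec:anchored}

We now turn to the sampling model. Fix $k$, $L$, $q\in(0,1]$ and $\epsilon\in(0,1]$, and put
\[
\eta=\epsilon/10,\qquad\theta=\eta/\ln k,\qquad\Lambda=kL,\qquad K_0=1+\Lambda^2/\theta.
\]
Each $u_i:\Delta\to\mathbb R^k$ is $\Lambda$-Lipschitz in the Euclidean norm. Let $\Psi(v)=\theta\ln\sum_ae^{v_a/\theta}$. Its gradient $\sigma(v)$ is the logit response, with $\sigma(v)_a$ proportional to $e^{v_a/\theta}$. Its Hessian is $1/\theta$ times the covariance matrix of $\sigma(v)$. In particular, $\Psi$ is convex and $\sigma$ is $(1/\theta)$-Lipschitz. Writing $\mathcal B(v,v')=\Psi(v)-\Psi(v')-\langle\sigma(v'),v-v'\rangle$, we have the standard facts
\begin{gather}
\mathcal B(v,v')\ge\tfrac\theta2|\sigma(v)-\sigma(v')|^2,\qquad
\langle\sigma(v)-\sigma(v'),v-v'\rangle=\mathcal B(v,v')+\mathcal B(v',v),\label{eq:bregman}\\
\langle\sigma(v),v\rangle\ge\max_av_a-\eta.\label{eq:softmax}
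\end{gather}

An agent who can estimate the aggregate can penalize himself for using actions that are more crowded than some target. For a \emph{gain} $K\ge K_0$ and an \emph{anchor} $\xi\in\Delta$, call $x\in\Delta$ an \emph{anchored equilibrium} if
\[
x=\avg_i\sigma\big(u_i(x)-\chi\big),\qquad\text{where }\chi=K(x-\xi).
\]
We call $\chi$ the \emph{charge}; its coordinates sum to zero. A large gain holds the population near the anchor, and a small charge certifies that it is near an equilibrium of the original game.

\begin{lemma}\label{lem:anchored}
There is a unique anchored equilibrium $x=J(K,\xi)$. Moreover:
\begin{enumerate}
\item[(i)] $|J(K,\xi)-J(K',\xi')|\le2(|\xi-\xi'|+|K-K'|)$;
\item[(ii)] $|J(K,\xi)-\xi|\le\sqrt{2/K}$;
\item[(iii)] the mixed action $\sigma(u_i(x)-\chi)$ has regret at most $\eta+2|\chi|$ against $x$;
\item[(iv)] there is $C_0$, depending only on $k,L,\epsilon$, such that any two anchored equilibria $x,x'$ with charges $\chi,\chi'$ and $|\chi'|\le2K_0$ satisfy $\min\{1,|\chi-\chi'|\}\le C_0|x-x'|$.
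\end{enumerate}
\end{lemma}

\begin{proof}
Existence follows from Brouwer's theorem. Take solutions $x,x'$ for $(K,\xi)$ and $(K',\xi')$, with mixed actions $p_i,p_i'$. Let $D^2=\avg_i|p_i-p_i'|^2$ and $\delta=|x-x'|$. By~\eqref{eq:bregman},
\[
\theta D^2\le\Lambda D\delta-\langle x-x',\chi-\chi'\rangle
\le\Lambda D\delta-K\delta^2+K\delta|\xi-\xi'|+\sqrt2\,\delta|K-K'|.
\]
Since $\Lambda D\delta\le\theta D^2+K\delta^2/4$ and $K\ge1$, this proves (i) and uniqueness.

By~\eqref{eq:softmax}, $\langle p_i-\xi,\chi\rangle\le\langle p_i-\xi,u_i(x)\rangle+\eta\le2$. Averaging over $i$ gives (ii). Part (iii) also follows directly from~\eqref{eq:softmax}.

For (iv), consider the convex function $H(v)=\avg_i\Psi(u_i(x')-v)$. We have $\nabla H(\chi')=-x'$ and $|\nabla H(\chi)+x|\le(\Lambda/\theta)|x-x'|$. On the ball $|v|\le2K_0+1$, all the logit probabilities are at least $p_0=e^{-(4K_0+3)/\theta}/k$. So on this ball the second derivative of $H$ is at least $p_0/\theta$ in every unit direction whose coordinates sum to zero. Integrating from $\chi'$ towards $\chi$ gives
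\[
(p_0/\theta)\min\{1,|\chi-\chi'|\}\le|\nabla H(\chi)-\nabla H(\chi')|\le(1+\Lambda/\theta)|x-x'|.\qedhere
\]
\end{proof}

Fix a finite grid $G=\{g_1,\dots,g_M\}\subset\Delta$ such that every point of $\Delta$ is within $\eta/(4C_0)$ of it. Every game has a logit equilibrium $x^*=\avg_i\sigma(u_i(x^*))$, and $x^*=J(K,x^*)$ with charge zero for every $K$. Applying (i) and (iv) to the nearest grid point shows that
\begin{equation}\label{eq:grid}
\text{every game has a grid point $g$ whose charge satisfies }K|J(K,g)-g|\le\eta/2\text{ for all }K\ge K_0.
\end{equation}

\subsection{Sampling Learners}\label{sec:learners}

Agents with a common clock could try the grid points in turn and linger wherever the charge is small. Our agents must obtain the clock from the aggregate. Each keeps a moving average $y$ of the aggregate and a moving average $z$ of $y$. Normally he anchors at $y$ with gain $K_0$, so that $y$ drifts unless the charge is zero. When a coordinate of $z$ passes a fixed mark at sufficient speed, he runs quickly through the grid and back. Whenever the aggregate is very close to a grid point, he updates $y$ and $z$ very slowly.

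To make this precise, put $b=\eta/K_0$ and $\nu=b^2/(400\sqrt k)$. The rule uses four more constants, $\zeta$, $w_0$, $\kappa$ and $K_1$, which are chosen in this order in Lemma~\ref{lem:slow}. The first three are small and $K_1\ge K_0$ is large. For $y,z\in\Delta$, define the \emph{depth}
\[
s=M\max_a s_a,\qquad
s_a=\min\Big\{1,\frac{|y_a-z_a|}{\nu}-1\Big\}-\frac{\dist(z_a,\nu^2\mathbb Z)}{\zeta}.
\]
The depth is at most $M$, and determines the gain and the anchor as follows.
\begin{itemize}
\item If $s\le0$, the agent is in \emph{mode $0$}, and $(K,\xi)=(K_0,y)$.
\item If $j-1+\kappa\le s\le j$ for some $j\in\{1,\dots,M\}$, he is in \emph{mode $j$}, and $(K,\xi)=(K_1,g_j)$.
\item If $j-1<s<j-1+\kappa$, he is \emph{in transition}, and $(K,\xi)$ is interpolated linearly in $s$ between its values in modes $j-1$ and $j$.
\end{itemize}
Thus $(K,\xi)$ is a Lipschitz function of $(y,z)$. Define the \emph{pace} $W(x)$ to be $w_0$ if $\dist(x,G)\le\eta/(2K_1)$, to be $1$ if $\dist(x,G)\ge\eta/K_1$, and to be linear in the distance in between.

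An \emph{$\alpha$-sampling learner}, for small $\alpha>0$, has state $(\hat u,\hat x,y,z)$. When active, he draws his action from
\[
p=\sigma\big([\hat u]-K(\hat x-\xi)\big),
\]
where $[\cdot]$ truncates each coordinate to $[0,1]$ and $(K,\xi)$ is computed from his $(y,z)$. Every coordinate of $p$ is at least $p_1=e^{-(1+2K_1)/\theta}/k$. If he was active, chose $a$ and received payoff $U$, let $\hat g=Ue_a/(qp_a)$. If he was inactive, let $\hat g=0$. Let $a'$ be the action that he sampled. He then makes the simultaneous updates
\begin{equation}\label{eq:update}
\begin{aligned}
\hat u&\leftarrow\hat u+\alpha(\hat g-\hat u),&\qquad y&\leftarrow y+\alpha^2W(\hat x)(\hat x-y),\\
\hat x&\leftarrow\hat x+\alpha(e_{a'}-\hat x),& z&\leftarrow z+\alpha^2W(\hat x)(y-z).
\end{aligned}
\end{equation}
The state space is $[0,1/(qp_1)]^k\times\Delta^3$. A newcomer starts with $\hat u=0$ and the other three vectors uniform.

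It matters that the pace depends only on $\hat x$. Given the observations, $(y,z)$ is a stable linear filter, so it forgets its initial value. This is how a newcomer comes to agree with everyone else.

We will show that, for small $\alpha$, the slow variables follow the differential equation
\begin{equation}\label{eq:ode}
\dot y=W(x)(x-y),\qquad\dot z=W(x)(y-z),\qquad x=J\big(K(y,z),\xi(y,z)\big)
\end{equation}
on $\Delta^2$. Its right side is Lipschitz, uniformly over games, by Lemma~\ref{lem:anchored}(i). The following lemma is the heart of the argument. It holds for every solution, so there is no exceptional orbit on which Byzantine agents could hold the system.

\begin{lemma}\label{lem:slow}
The constants $\zeta,w_0,\kappa,K_1$ can be chosen, depending only on $k,L,\epsilon$, so that the following holds with $S=1/(\eta w_0)$. For every $L$-Lipschitz game and every solution of~\eqref{eq:ode}, the charge satisfies $|\chi|\le\eta$ on all but a $3\eta$ fraction of the time interval $[0,S]$.
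\end{lemma}

\begin{proof}
Define \emph{internal time} by $d\tau=W(x)\,dt$, and let primes denote derivatives in $\tau$. Then
\[
y'=x-y,\qquad z'=y-z,
\]
so $|y'|\le\sqrt2$, $|z_a'|\le1$ and $|z_a''|\le2$. A \emph{window} is an interval of internal length 1. Its real length is between $1$ and $1/w_0$. Call a time \emph{bad} if $|\chi|>\eta$. We show that bad times make up at most a $2\eta$ fraction of the real length of each window. Throughout we take $\zeta\le\nu^2/8$ and $\kappa\le1/2$. Lengths in Steps 1--4 are internal unless stated otherwise.

\emph{Step 1: little time is spent outside mode $0$.}
Cut the window into $\lceil4/\nu\rceil$ pieces of length at most $\nu/4$. If $s_a>0$ somewhere on a piece, then $|z_a'|>\nu$ at that time, and so $|z_a'|>\nu/2$ on the whole piece. The piece then splits into at most $2+1/(2\nu)$ intervals on which $\dist(z_a,\nu^2\mathbb Z)$ is monotone. On each of them $s_a$ is monotone, and almost everywhere
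\[
|s_a'|\ge\frac{\nu}{2\zeta}-\frac2\nu\ge\frac{\nu}{4\zeta}.
\]
The total number of these intervals, over all $a$, is at most a constant $\mathcal N$ that depends only on $k$ and $\nu$. Hence, for measurable $I\subseteq(0,1]$, the time with $s/M\in I$ is at most $4\mathcal N\zeta|I|/\nu$. Fix $\zeta$ so that $4\mathcal N\zeta/\nu\le b^2/100$. Then the time outside mode 0 is at most $b^2/100\le\eta$, and the time in transition is at most $\kappa$. The times in mode 0 form at most $\mathcal N+1$ intervals.

\emph{Step 2: if $z$ moves, the window is long.}
Call the window \emph{moving} if $|z_a'|\ge3\nu$ at some time in it, for some $a$, and \emph{quiet} otherwise. In a moving window, $|z_a'|\ge2\nu$ on a subinterval of length $\nu/2$. There $z_a$ travels at least $\nu^2$, so it meets $\nu^2\mathbb Z$, and at that moment $s=M$. By Step 1, the window also contains a time with $s\le0$. Since $|s'|\le M(2/\nu+1/\zeta)$, every mode $j\ge1$ is in force for time at least
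\[
\tau_0=\frac1{2M(2/\nu+1/\zeta)}.
\]
In the mode given by~\eqref{eq:grid}, $|x-g_j|\le\eta/(2K_1)$, and so the pace is $w_0$. Fix $w_0=\eta\tau_0$. Then a moving window has real length at least $1/\eta$.

\emph{Step 3: in a quiet window, no time in mode $0$ is bad.}
Let $V(y)=J(K_0,y)-y$, which is $3$-Lipschitz. In mode 0 we have $y'=V(y)$ and $\chi=K_0V(y)$, so a time in mode 0 is bad exactly when $|V(y)|>b$. On an interval of length at most $b/10$, the vector $V(y)$ changes by at most $3\sqrt2\,b/10<b/2$. Therefore:
\begin{itemize}
\item[($*$)] If an interval of length at most $b/10$ contains a time with $|V(y)|>b$, then there is a unit vector $v$ with $\langle v,V(y)\rangle\ge b/2$ throughout the interval.
\end{itemize}
Suppose that a quiet window contains such a time, and take a subinterval of length $b/10$ containing it. Outside mode 0 we have $|y'-V(y)|\le\sqrt2$. By ($*$) and Step 1, the displacement of $y$ over the subinterval is at least $b^2/20-\sqrt2\,b^2/100>b^2/30$. But $y=z+z'$ and $|z'|\le3\nu\sqrt k$, so the displacement is at most $(b/10+2)\cdot3\nu\sqrt k<b^2/50$. This is a contradiction.

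\emph{Step 4: the pace is rarely reduced at a bad time.}
A \emph{false alarm} is a bad time with $W(x)<1$. Take $K_1>2C_0$ so large that $\sqrt{2/K_1}+\eta/K_1$ is less than the distance between any two grid points. In mode $j\ge1$, Lemma~\ref{lem:anchored}(ii) shows that $W(x)<1$ forces $|x-g_j|<\eta/K_1$, and hence $|\chi|<\eta$. So these modes have no false alarms.

Now fix $g\in G$, and consider the false alarms in mode 0 with $|x-g|<\eta/K_1$. At any two of them, the values of $x$ differ by at most $2/K_1$. The charges have norm at most $2K_0$, so by Lemma~\ref{lem:anchored}(iv) they differ by at most $2C_0/K_1$. Since $y=x-\chi/K_0$, the values of $y$ differ by at most $2(1+C_0)/K_1$. Cut the times in mode 0 into at most $\mathcal N+1+10/b$ intervals of length at most $b/10$. On an interval that contains a false alarm, ($*$) shows that $y$ advances in a fixed direction at speed at least $b/2$. So the false alarms near $g$ occupy at most $4(1+C_0)/(bK_1)$ of that interval.

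Summing over intervals and grid points, and including the transitions, the false alarms in a window take time at most $\kappa+C_1/K_1$, where $C_1$ does not depend on $\kappa$ or $K_1$. Fix $\kappa$ and $K_1$ so that this is at most $\eta w_0$. Then false alarms take real time at most $\eta$.

\emph{Step 5: counting real time.}
At every other bad time, real and internal time run at the same rate. In a quiet window, Steps 1, 3 and 4 bound the bad real time by $2\eta$, out of a real length of at least 1. In a moving window the bad real time is at most $1+\eta\le2$, out of at least $1/\eta$. Finally, $[0,S]$ consists of complete windows and a remainder of real length at most $1/w_0=\eta S$.
\end{proof}

\subsection{Convergence Theorem}\label{sec:convergence}

It remains to show that a finite, noisy and changing population follows~\eqref{eq:ode}. Suppose that the honest agents are $\alpha$-sampling learners and that
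\begin{equation}\label{eq:regime}
\lambda\le\alpha^3,\qquad\beta\le\alpha,\qquad n\ge1/\alpha.
\end{equation}
Constants in $O(\cdot)$ depend only on $k,L,q,\epsilon$. \emph{Eventually} means for all $t\ge t_0$, where $t_0$ depends only on these parameters and $\alpha$. All bounds are thus uniform over games, starting configurations and Byzantine strategies.

We compare the agents with noiseless \emph{shadow variables} $\bar u_{i,t},\bar x_t,\bar y_t,\bar z_t$. These begin at a newcomer's values and are never reset. They obey~\eqref{eq:update}, with $\hat g$ replaced by $u_i(x_t)$ and $e_{a'}$ replaced by $x_t$, where $x_t$ is the actual aggregate. The last three are common to all positions. Let $(K_t,\xi_t)$ be the gain and anchor at $(\bar y_t,\bar z_t)$, and put
\[
v_{i,t}=\bar u_{i,t}-K_t(\bar x_t-\xi_t),\qquad\bar p_{i,t}=\sigma(v_{i,t}),\qquad\tilde x_t=\avg_i\bar p_{i,t}.
\]
Write $e_{i,t}$ for the vertex corresponding to the action $a_{i,t}$.

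\begin{lemma}\label{lem:shadow}
Eventually $\E|x_t-\tilde x_t|=O(\sqrt\alpha)$. Moreover, suppose that $\phi_t$ is a vector of size $O(1)$ that is determined before round $t$ and changes by $O(\alpha)$ per round. Then eventually $|\E\langle e_{i,t}-\bar p_{i,t},\phi_t\rangle|=O(\sqrt\alpha)$ for every honest $i$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be the history up to and including the replacements in round $t$. Consider an honest agent $i$ who is not a newcomer. His sample satisfies $\E[e_{a'}-x_t\mid\mathcal F_t]=0$. Given $\mathcal F_t$, his activation and action are independent of the empirical distribution of the other honest agents. That distribution is within $2(\beta+1/n)$ of $x_t$ in $L_1$, whatever the Byzantine agents do. The weight $1/(qp_a)$ therefore gives $\E[\hat g-u_i(x_t)\mid\mathcal F_t]=O(\alpha)$.

A replacement has probability $\lambda$ and changes the state by $O(1)$. So each of the differences $\hat u-\bar u_i$ and $\hat x-\bar x$ satisfies
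\[
d_{t+1}=(1-\alpha)d_t+\alpha m_t+j_t,
\]
where $m_t$ is a martingale difference of size $O(1)$ and $\E|j_t|=O(\alpha^2)$. By orthogonality of the $m_t$, we get $\E|d_t|=O((1-\alpha)^t+\sqrt\alpha)$.

Since $W$ is Lipschitz and at least $w_0$,
\[
\E|y_{t+1}-\bar y_{t+1}|\le(1-\alpha^2w_0)\,\E|y_t-\bar y_t|+O\big(\alpha^2\,\E|\hat x_t-\bar x_t|+\lambda\big).
\]
So eventually $\E|y_t-\bar y_t|=O(\sqrt\alpha)$. The same inequality holds for $z$ with an additional term $O(\alpha^2\E|y_t-\bar y_t|)$, and gives the same bound. The mixed action is a Lipschitz function of the state, and $[\bar u_i]=\bar u_i$. Hence eventually $\E|p_{i,t}-\bar p_{i,t}|=O(\sqrt\alpha)$.

Except for newcomers, $\E[e_{i,t}\mid\mathcal F_t]=(1-q)e_{i,t-1}+qp_{i,t}$. Also $\bar p_{i,t}$ changes by $O(\alpha)$ per round. Thus
\[
e_{i,t}-\bar p_{i,t}=(1-q)(e_{i,t-1}-\bar p_{i,t-1})+m_{i,t}+j_{i,t},
\]
where eventually $\E|j_{i,t}|=O(\sqrt\alpha)$. Given $\mathcal F_t$, the terms $m_{i,t}$ are bounded, independent across $i$, and have mean zero. Their average has expected norm $O(n^{-1/2})$, and $x_t$ is within $O(\beta)$ of $\avg_ie_{i,t}$. Averaging the recursion over $i$ therefore proves the first claim. Taking its inner product with $\phi_t$ and then expectations proves the second.
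\end{proof}

Next we show that play stays near the anchored equilibrium $X_t=J(K_t,\xi_t)$. Write
\[
\chi_t=K_t(X_t-\xi_t),\qquad v^*_{i,t}=u_i(X_t)-\chi_t,\qquad p^*_{i,t}=\sigma(v^*_{i,t}).
\]
All of these change by $O(\alpha^2)$ per round.

\begin{lemma}\label{lem:fast}
Eventually $\E|\bar x_t-X_t|=O(\alpha^{1/4})$ and
\[
\E R_t\le\eta+\E\min\{1,2|\chi_t|\}+O(\alpha^{1/4}).
\]
\end{lemma}

\begin{proof}
Let $Q_t=\avg_i\mathcal B(v_{i,t},v^*_{i,t})$ and $D_t^2=\avg_i|\bar p_{i,t}-p^*_{i,t}|^2$. The shadow recursions give
\[
v_{i,t+1}=v_{i,t}+\alpha\big[u_i(x_t)-K_t(x_t-\xi_t)-v_{i,t}\big]+O(\alpha^2).
\]
Expand $\mathcal B$ to first order, and replace $x_t$ by $\tilde x_t$. This gives
\[
Q_{t+1}\le Q_t+\alpha Z_t+O\big(\alpha|x_t-\tilde x_t|+\alpha^2\big),
\]
where, omitting the index $t$,
\begin{align*}
Z&=\avg_i\langle\bar p_i-p_i^*,\,u_i(\tilde x)-K(\tilde x-\xi)-v_i\rangle\\
&=\avg_i\langle\bar p_i-p_i^*,\,u_i(\tilde x)-u_i(X)\rangle-K|\tilde x-X|^2-\avg_i\langle\bar p_i-p_i^*,\,v_i-v_i^*\rangle\\
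&\le\Lambda D|\tilde x-X|-K|\tilde x-X|^2-\tfrac\theta2D^2-Q\ \le\ -Q.
\end{align*}
The first inequality uses~\eqref{eq:bregman}, and the second uses $K\ge\Lambda^2/\theta$. By Lemma~\ref{lem:shadow}, eventually $\E Q_{t+1}\le(1-\alpha)\E Q_t+O(\alpha^{3/2})$. So eventually $\E Q_t=O(\sqrt\alpha)$, and $\E D_t=O(\alpha^{1/4})$ by~\eqref{eq:bregman}.

Since $|\tilde x_t-X_t|\le D_t$, we obtain $\E|x_t-X_t|=O(\alpha^{1/4})$. The vector $\bar x_t$ averages the $x_t$ at rate $\alpha$, while $X_t$ moves by $O(\alpha^2)$ per round, so the first claim follows. For the second, make three replacements in $\E R_t$, each at a cost of $O(\alpha^{1/4})$. Replace $x_t$ by $X_t$; then replace $e_{i,t}$ by $\bar p_{i,t}$, using Lemma~\ref{lem:shadow} with $\phi_t=u_i(X_t)$; then replace $\bar p_{i,t}$ by $p^*_{i,t}$. Lemma~\ref{lem:anchored}(iii) bounds the result.
\end{proof}

\begin{theorem}\label{thm:sampling}
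For every $k\ge2$, $L$, $q\in(0,1]$ and $\epsilon\in(0,1]$, there are $\alpha>0$ and $T^*$ with the following property. Whenever $n\ge1/\alpha$, $\lambda\le\alpha^3$ and $\beta\le\alpha$, the $\alpha$-sampling rule $\epsilon$-stabilizes all $L$-Lipschitz games with $k$ actions in time $T^*$.
\end{theorem}

\begin{proof}
Divide the rounds after $t_0$ into blocks of length $\lceil S/\alpha^2\rceil$. The recursion for $(\bar y_t,\bar z_t)$ is the Euler scheme for~\eqref{eq:ode} with step $\alpha^2$, with an error of $O(\alpha^2|\bar x_t-X_t|)$ in round $t$. Compare it, within a block, to the solution of~\eqref{eq:ode} that starts from the same point. By Gronwall's inequality and Lemma~\ref{lem:fast}, the expected maximum distance between them is $O(\alpha^{1/4})$.

The function $\min\{1,2|\chi|\}$ is Lipschitz in $(y,z)$. By Lemma~\ref{lem:slow}, its average along any solution over $[0,S]$ is at most $2\eta+3\eta$. So Lemma~\ref{lem:fast} bounds the expected average regret in each block by $6\eta+O(\alpha^{1/4})$. Fix $\alpha$ so that this is at most $8\eta$, and let $T^*=(t_0+\lceil S/\alpha^2\rceil)/\eta$. For $T\ge T^*$, the first $t_0$ rounds and the last incomplete block add at most $\eta$ to the average. The total is at most $9\eta<\epsilon$.
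\end{proof}

Theorems~\ref{thm:impossible} and~\ref{thm:sampling} apply to the same systems. Take $k=3$, $L=2$, any $q\in(0,1)$, $\epsilon=(1-q)/20000$, and any sufficiently small $\lambda>0$. As $n$ grows, the time needed to stabilize is bounded if agents have one sample per round, and at least exponential if they do not.

With two actions there is no room for an ellipse, and a much simpler rule works without samples. It is a bandit version of the logit dynamics, and exploits the same one-dimensional structure as~\cite{babichenko}.

\begin{proposition}\label{prop:two}
For $k=2$, the conclusion of Theorem~\ref{thm:sampling} is achieved by a payoff-based rule.
\end{proposition}

\begin{proof}
Each agent keeps $\hat u$ as before, together with a mixed action $p$ whose coordinates are at least $p_1=e^{-1/\theta}/2$. He plays $p$ when active, and updates $p\leftarrow p+\alpha^2(\sigma([\hat u])-p)$. Define $\bar p_i$ by the same recursion with $\bar u_i$ in place of $\hat u$, and let $\tilde x=\avg_i\bar p_i$. The proof of Lemma~\ref{lem:shadow} applies with $p$ in place of $y$. Since $\tilde x_t$ moves by $O(\alpha^2)$ per round, eventually $\E|\bar u_{i,t}-u_i(\tilde x_t)|=O(\sqrt\alpha)$. By Gronwall's inequality in the norm $\avg_i|p_i|$, over bounded intervals the $\bar p_i$ follow
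\[
\dot p_i=\sigma(u_i(x))-p_i,\qquad x=\avg_ip_i,
\]
with expected error $O(\sqrt\alpha)$.

Here $x$ solves an autonomous Lipschitz equation on a line segment. It is therefore monotone, and its path has length at most $\sqrt2$. The difference $d_i=p_i-\sigma(u_i(x))$ satisfies $\dot d_i=-d_i-\frac{d}{dt}\sigma(u_i(x))$, so $\int_0^\infty|d_i|\,dt\le\sqrt2(1+\Lambda/\theta)$. The regret of $p_i$ is at most $\eta+\sqrt2|d_i|$. Its average over an interval of length $2(1+\Lambda/\theta)/\eta$ is thus at most $2\eta$. Lemma~\ref{lem:shadow}, with $\phi_t=u_i(\tilde x_t)$, transfers this bound to the realized actions at a cost of $O(\sqrt\alpha)$. We conclude with blocks as in Theorem~\ref{thm:sampling}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We comment on the role of each assumption and on what remains open.

\subsubsection*{What Information Is Needed}

Theorem~\ref{thm:impossible} holds, with the same proof, if an agent also sees the noisy payoffs that his other actions would have earned. More information about one's own payoffs therefore does not help. In the trap, agents of the same class have time-shifted versions of the same experience. Any signal that they try to send, such as a burst of synchronized play, is sent at all phases at once and averages out. A sample of behavior gives all of them a view of the same quantity, and this removes the ambiguity.

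\subsubsection*{Asynchrony and Churn}

The lower bound uses $q<1$ only to show that some frequency defeats the rule. If $q=1$, a rule might predict every sinusoid, and we do not know whether payoffs alone can then suffice. Churn is used to make an agent's behavior forget its starting state and vary slowly with the frequency. The theorem says nothing about agents who stay forever or who share a clock.

\subsubsection*{Starting Conditions}

Theorem~\ref{thm:impossible} concerns recovery. It does not rule out learning from a clean start, at which all agents are synchronized by their common age. It says that no payoff-based rule can guarantee to regain equilibrium quickly once a disturbance has occurred. It is also consistent with~\cite{kfh}, whose learners are synchronized and whose games are restricted.

\subsubsection*{Utilities}

Our hard games have $2N$ types of agents, a number that depends on $q$ and $\lambda$ but not on $n$. We do not know whether a trap exists when all agents have the same utility function. Theorem~\ref{thm:sampling} allows every position to have its own utility, but assumes that a newcomer inherits the utility of the agent he replaces.

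\subsubsection*{Efficiency}

Theorem~\ref{thm:sampling} controls expected regret averaged over agents and rounds. It does not say that play settles down, since the agents may keep leaving equilibrium for brief searches. The constants come from a grid search and several nested time scales, and are extremely large. We therefore report no simulations. It would be valuable to find the best dependence on $k$, $L$ and $\epsilon$, and the largest rate of churn that can be tolerated.

\section{Conclusion}\label{sec:conclusion}

A designer who needs a large system to recover from disturbances, despite churn and asynchrony and without a common clock, cannot rely on payoff-based learning in arbitrary Lipschitz anonymous games. Every such rule can be trapped for exponentially long in a game with three actions. One remedy is to restrict the game, as Kash, Friedman, and Halpern proposed. Another is to let each agent see one random action per round. In a large enough population, with sufficiently little churn and Byzantine behavior, that much information makes every such game learnable in a time independent of the number of agents.

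\end{document}
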